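# Freshness Limits for Redundant Power-Efficient Sensors That Watch the Same Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ power-constrained sensor nodes that watch one Poisson stream of jobs and report to one receiver. Each node is a tandem computation-transmission queue that misses the jobs arriving while it computes or sleeps. Nodes that wait for the same job capture it together and then sleep together. We determine how this limits the Age of Information (AoI). Our results concern the long-run average capture age, the time since any node last captured a job, which is a lower bound on the AoI at the receiver. (i) If the time a node stays blind after a capture is confined to an interval, no number of nodes brings the age below an explicit floor. The floor is the exact limit as $N\to\infty$ for a fixed OFF time and independent computation times whose support fills the interval. (ii) With a fixed OFF time and computation times that have an exponential moment, the age falls no faster than order $1/\log N$. For Gamma computation times, this order is attained in the limit of short computations. (iii) For bounded computation times and a low enough power budget, we find the best age over all causal policies up to absolute constants. In units of the mean inter-arrival time it is $\max\{1,\,m/N,\,\min\{m,V^{-1/3}\}\}$. Here $1/m$ is the fraction of time each node may listen, and $V$ is the total amount by which the nodes' own ages may exceed the single-node optimum. In particular, any number of individually optimal nodes is exactly as fresh as one.

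## I. Introduction

Battery-powered edge sensors sleep most of the time, and they are often deployed with overlapping coverage so that one node can catch what another misses. This paper asks how much freshness such redundancy buys. We measure freshness by the Age of Information (AoI) [2]. Our starting point is the node of Rafiee, Zou, Ozel and Subramaniam [1], which waits for a job in an ON-Idle state, processes it, and then turns OFF for a fixed time. Reference [1] gives the average AoI and average peak AoI of one such node. Waiting rules for a single source are optimized in [3], [4], and [5] designs sleep-wake schedules for sources that share a channel. Reference [6] studies several servers that sense one source through independent arrival streams, and [7] schedules sensors with common observations. In [8], correlation between the discharge times of rechargeable sensors is found to reduce a coverage utility.

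If $N$ nodes with a long cycle of length $m$ have independent phases, the time since the last capture is about $m/(N+1)$. Nodes that watch the same events do not keep independent phases. Two nodes that are idle at the same time capture the same job and restart their timers together. Only differences in their computation or sleep times can separate them again. Synchronization by a common input is well known for oscillators [10], and [9] describes a related effect for routing timers, along with remedies based on randomization and independent clocks. To our knowledge, its cost in AoI for a population of sensors has not been determined.

We obtain three results for a common Poisson stream of rate $\lambda$.

- **An exact floor (Theorem 1).** Suppose each node is blind for a time in $[T,T+\sigma]$ after each capture and then waits for the next job. Then the age is at least an explicit value, whatever the number of nodes and even under central control. For long sleeps and small $\lambda\sigma$, this value is about $1/(\lambda^2\sigma)$. It is the large-$N$ limit of the rule in [1] when the blind times have full support in the interval.
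- **A logarithmic law (Theorem 2).** Under the rule in [1], with computation times that have an exponential moment, the age falls no faster than order $1/\log N$. This covers the Gamma times used in [1]. We prove a matching upper bound only in the limit of short computation times with the OFF time fixed.
- **The tradeoff over all causal policies (Theorem 3).** For bounded computation times and a low enough power budget, individually optimal policies gain nothing from redundancy. We determine, up to absolute constants, how much individual freshness must be given up for a given collective freshness. The loss is small, and a rule without communication achieves it.

The proofs follow an interval without captures backward in time. This is the empty-interval method for coalescing particles [11], and it corresponds to the duality of the Brownian web and net [12], [13]. The exponential law behind our floor is the counterpart of the Poisson equilibrium of the Brownian net. We borrow these ideas but use no convergence theorem from that theory. All results are long-run averages, and we do not estimate the length of the transient.

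## II. System Model

Jobs arrive as a Poisson process $\Phi$ of rate $\lambda$, common to all $N$ nodes. We choose the time unit so that $\lambda=1$. We extend $\Phi$ to negative times, although the nodes start at time $0$. We write $\lceil x\rceil$ for the first arrival at or after $x$, and $\lfloor x\rfloor$ for the last arrival at or before $x$. The symbols $E,E_1,E_2,\dots$ denote independent exponential variables of mean one.

### A. Power Efficient Computing

As in [1], a node is OFF, ON-Idle or ON-Busy, at power $0$, $1$ or $p_c$. A job is *captured* by every node that is ON-Idle when it arrives. A capturing node is then ON-Busy for a time $P$. These times are drawn afresh for each node and job, are identically distributed and independent of $\Phi$, and satisfy $\mathbb E[P^2]<\infty$. A node that is not ON-Idle is *blind*.

Let $\ell_i(t)$ indicate that node $i$ is ON-Idle. A policy is *causal* if every $\ell_i$ is predictable for a filtration in which $\Phi$ remains Poisson. It may be randomized and centralized, and it may know of past jobs that were missed.

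A node that is ON-Idle for a fraction $c$ of the time captures jobs at rate $c$ and uses power $c(1+p_c\mathbb E[P])$. A power budget $C_{avg}$ per node therefore reads
$$\limsup_{H\to\infty}\frac1H\,\mathbb E\int_0^H\ell_i(t)\,dt\le\frac1m,\qquad m=\frac{1+p_c\mathbb E[P]}{C_{avg}}.\tag{1}$$

We call the policy of [1] the *timer rule*. After each computation, a node is OFF for a time $T_o>0$ and then ON-Idle until the next job. Each node first wakes at an arbitrary fixed time. A cycle has the law of $X=P+T_o+E$. For this rule we put $m=\mathbb E[X]$, which is the budget that it uses.

### B. Transmission and Packet Deadlines

Each node has its own non-preemptive transmitter with exponential service of rate $\mu$. A one-packet buffer keeps the latest packet and drops it after a wait of $\tau$. Packets are stamped with their capture times, and the AoI $\Delta(t)$ is measured from the largest stamp received.

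### C. Capture Age

Let $A_i(t)$ be the time since node $i$ last captured a job, with $A_i(0)=0$. The *capture age* is $A(t)=\min_iA_i(t)$. Define
$$\mathcal A=\limsup_{H\to\infty}\frac1H\,\mathbb E\int_0^HA(t)\,dt,$$
and define $\mathcal A_i$ and $\bar\Delta$ in the same way from $A_i$ and $\Delta$. The next lemma allows us to work with $\mathcal A$ alone.

**Lemma 1.** *Every policy has $\bar\Delta\ge\mathcal A$. Under the timer rule with $\tau\le T_o$,*
$$\bar\Delta\le\mathcal A+\mathbb E[P]+\frac2\mu+\frac{m}{e^{\mu T_o}-1}.$$
*With no deadline, the bound holds without its last term, both for the timer rule and for the policies constructed in Section V.*

*Proof.* The lower bound holds because $\Delta(t)\ge A(t)$.

Let $D_0(s)$ be the first capture after $s$, and let $D(s)$ be the first time the receiver holds a stamp larger than $s$. Comparing areas gives
$$\int_0^H\Delta\le\int_0^H(D(s)-s)\,ds,\qquad\int_0^H(D_0(s)-s)\,ds\le\int_0^HA+X_H^2,$$
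where $X_H$ is the length of the cycle of node 1 that covers $H$. We have $\mathbb E[X_H^2]=o(H)$, by renewal theory for the timer rule and because blind times are bounded in Section V. It remains to bound $\mathbb E[D(s)-D_0(s)]$.

Follow the lowest-numbered node that captures at $D_0(s)$. Its packet reaches the transmitter after mean time $\mathbb E[P]$. With no deadline, this packet or a fresher one is delivered after at most one residual and one full transmission, of total mean $2/\mu$.

Now let $\tau\le T_o$, and condition on all captures and computation times. Packets reach the transmitter more than $T_o$ apart. A packet is dropped only if one transmission lasts from the previous packet's deadline until its own. Given the past, this has probability at most $e^{-\mu T_o}$. The expected delay from successive drops is thus at most $m\sum_{j\ge1}e^{-j\mu T_o}$. The first packet not dropped waits at most $1/\mu$ on average and is then transmitted. ∎

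### D. Equivalent Backward Model

Let $q(t,L)$ be the probability that no node captures in $(t-L,t]$, and put
$$v(L)=\liminf_{H\to\infty}\frac1H\int_0^Hq(t,L)\,dt.$$
Fatou's lemma gives $\mathcal A\ge\int_0^\infty v(L)\,dL$. Since captures are arrivals, $v(L)\ge e^{-L}$, so $\mathcal A\ge1$.

For upper bounds under the timer rule, we use $A\le\min(A,M)+(A_1-M)_+$ and the renewal-reward theorem. For every $M$,
$$\mathcal A\le\int_0^M\limsup_{t\to\infty}q(t,L)\,dL+\frac{\mathbb E[(X-M)_+^2]}{2m}.\tag{2}$$

A node captures a job in $(t-L,t]$ if it wakes in $(\lfloor t-L\rfloor,\lfloor t\rfloor]$. The length of this second interval has the law of
$$Z(L)=(L-E_1+E_2)\mathbf 1\{E_1<L\}.$$
Direct integration gives, for $0\le r<1$,
$$\Pr[Z=0]=e^{-L},\qquad\mathbb E[e^{-rZ};Z>0]=\frac{e^{-rL}-e^{-L}}{1-r^2},\tag{3}$$
$$\mathbb E[Z]=L,\qquad\mathbb E[Z^2]=L^2+2(1-e^{-L}).\tag{4}$$

For $T>0$ and $\sigma\ge0$, define an operator on bounded functions by
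$$(\mathcal Kf)(L)=e^{-L}+\mathbb E\big[f(Z(L)+\sigma);\ 0<Z(L)<T\big].$$
Since $\Pr[0<Z<T]\le1-e^{-T}$, it is a contraction. We denote its fixed point by $v_\infty$.

## III. A Lower Bound for All Causal Policies

Fix $T$ and $\sigma$. Let $e<e'$ be consecutive captures of one node. Their *displacement* is
$$\delta(e,e')=\big(e'-\lceil e+T+\sigma\rceil\big)_++\big(\lceil e+T\rceil-e'\big)_+ .$$
It vanishes if the node wakes in $[e+T,e+T+\sigma]$ and takes the next job. Define
$$\kappa=\limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{e'\le H}\delta(e,e'),$$
where the sum runs over the consecutive pairs of all nodes.

**Lemma 2.** *Every causal policy satisfies $v\ge\mathcal Kv-\kappa$.*

*Proof.* Fix $L$, and let $a=\lfloor t-L\rfloor$ and $b=\lfloor t\rfloor$. If $a=b$, there is no capture in $I=(t-L,t]$.

Suppose that $0<b-a<T$, that there is no capture in $I'=(a-T-\sigma,\,b-T]$, and that some node captures $e'\in I$. Unless $e'$ is that node's first capture, its previous capture $e$ lies outside $I'$. There are two cases:

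- If $e\le a-T-\sigma$, then $\lceil e+T+\sigma\rceil\le t-L<e'$.
- If $e>b-T$, then $e'\le t<\lceil e+T\rceil$.

For a given pair $(e,e')$, the times $t$ that satisfy either conclusion have measure at most $\delta(e,e')$. First captures account for measure at most $NL$. Hence
$$\int_0^Hq(t,L)\,dt\ge He^{-L}+\int_0^H\Pr[0<b-a<T,\ \text{no capture in }I']\,dt-\mathbb E\sum_{e'\le H}\delta(e,e')-NL.$$

When $b-a<T$, the interval $I'$ ends before $a$. The captures in $I'$ are then determined strictly before $a$, while the values of $a$ and $b$ concern only the arrivals from $a$ onward. Conditioning at the arrival $a$ and using the compensation formula for $\Phi$, the probability above equals
$$\int_0^\infty\!\!\int_0^Le^{-u-w}\,\mathbf 1\{L+u-w<T\}\;q(t-w-T,\ L+u-w+\sigma)\,dw\,du.$$
A bounded shift of $t$ does not change a long-run average. Dividing by $H$ and applying Fatou's lemma proves the claim. ∎

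We use Lemma 2 through the following **comparison principle**. Let $f\ge0$ and $g$ be bounded, with $f\ge\mathcal Kf-\kappa$ everywhere and $g\le\mathcal Kg-\kappa$ wherever $g>0$. Then $g\le f$. Indeed, if $d=\sup(g-f)$ were positive, subtracting the two inequalities at points where $g>f$ would give $d\le(1-e^{-T})d$.

Exponentials provide the test functions. Let $\mathcal K_\infty$ be $\mathcal K$ without the restriction $Z<T$. For $0<r<1$, put $\beta=e^{-r\sigma}/(1-r^2)$. For $0\le\varepsilon<\beta$, equation (3) gives
$$g(L)=\frac{e^{-rL}-\varepsilon}{\beta-\varepsilon}\quad\Longrightarrow\quad\mathcal K_\infty g-g=\frac{\beta-1}{\beta-\varepsilon}\,e^{-rL}.\tag{5}$$
If $\varepsilon\ge e^{-r(T+\sigma)}$, then $g(z+\sigma)\le0$ for $z\ge T$, so $\mathcal Kg\ge\mathcal K_\infty g$.

**Lemma 3.** *For every causal policy and all $T>0$ and $\sigma\ge0$,*
$$\mathcal A\ge\frac14\min\Big\{T,\ \frac1{2\sigma},\ \frac1{3\sqrt\kappa}\Big\}.$$

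*Proof.* Let $r=\max\{1/T,\,2\sigma,\,3\sqrt\kappa\}$. If $r>1/2$, the bound follows from $\mathcal A\ge1$.

Otherwise, take $\varepsilon=e^{-1}$ in (5). Then $1+r^2/2\le e^{r^2-r\sigma}\le\beta\le4/3$, and so $0<\beta-\varepsilon<1$. Wherever $g>0$ we have $e^{-rL}>e^{-1}$, and hence
$$\mathcal Kg-g\ge\frac{r^2}{2e}\ge\kappa.$$
By comparison, $v\ge g$. Therefore $\mathcal A\ge\int_0^{1/r}g\ge(1-2/e)/r\ge1/(4r)$. ∎

## IV. Average AoI under the Timer Rule

### A. Bounded Computation Times

Let $U$ be the continuously differentiable solution of
$$U(x)=e^x\quad(x\le0),\qquad U''(x)=U(x)-U(x-\sigma)\quad(x>0).\tag{6}$$
It can be found in closed form on successive intervals of length $\sigma$. Define
$$\mathcal A_\infty(T,\sigma)=\frac1{U(T)}\int_{-\infty}^TU(x)\,dx.$$

**Theorem 1.**

*(a) Suppose that after every capture each node is blind for a time in $[T,T+\sigma]$ and then stays ON-Idle until the next job. The blind times may be chosen by any causal controller. Then $\mathcal A\ge\mathcal A_\infty(T,\sigma)$ for every $N$.*

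*(b) Under the timer rule, if the support of $T_o+P$ is $[T,T+\sigma]$, then $\mathcal A\to\mathcal A_\infty(T,\sigma)$ as $N\to\infty$.*

*(c) The value $\mathcal A_\infty(T,0)=\frac{(T+1)^2+1}{2(T+1)}$ is the age of a single node. For $\sigma>0$, let $\rho$ be the unique root in $(0,1)$ of $1-\rho^2=e^{-\rho\sigma}$. Then $\rho\le\sigma$ and*
$$\frac1\rho-\frac{T+\sigma}{e^{\rho(T+\sigma)}-1}\le\mathcal A_\infty(T,\sigma)\le\frac1\rho.\tag{7}$$

*Proof.* We first identify $v_\infty$. Put $h(y)=\int_y^Te^{y-z}v_\infty(z+\sigma)\,dz$ for $y<T$, and $h(y)=0$ otherwise. The fixed point equation is
$$v_\infty(L)=e^{-L}+\int_0^Le^{y-L}h(y)\,dy,$$
so $v_\infty(0)=1$ and $v_\infty'=h-v_\infty$. For $L\ge T$, this gives $v_\infty(L)=v_\infty(T)e^{T-L}$. For $L<T$, we have $h'(L)=h(L)-v_\infty(L+\sigma)$, and hence $v_\infty''(L)=v_\infty(L)-v_\infty(L+\sigma)$. By uniqueness in (6),
$$v_\infty(L)=\frac{U(T-L)}{U(T)},\qquad\int_0^\infty v_\infty=\mathcal A_\infty(T,\sigma).$$

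*Part (a).* Here $\kappa=0$, so Lemma 2 and comparison give $v\ge v_\infty$.

*Part (b).* We explore $\Phi$ backward from $I_0=(t-L,t]$. Given $I_k=(l,r]$, let $a=\lfloor l\rfloor$ and $b=\lfloor r\rfloor$.

- If $a=b$, stop and call the outcome *empty*.
- If $b-a\ge T$, stop and call the outcome *wide*.
- Otherwise, continue with $I_{k+1}=(a-T-\sigma,\,b-T]$.

In the last case, $I_{k+1}$ lies to the left of $a$, where $\Phi$ is still unexplored. The lengths therefore form a Markov chain, which stops with probability at least $e^{-T}$ at each step. The probability of the empty outcome is a bounded fixed point of $\mathcal K$, so it equals $v_\infty(L)$.

Call an arrival *good* if, given $\Phi$, a node that captures it has positive probability of making a capture in $I_0$. Arrivals in $I_0$ are good. Suppose that $a<b$ and that all arrivals in $(a,b]$ are good. By the support assumption, a node that captures an arrival in $(a-T-\sigma,\,b-T)$ wakes in $(a,b]$ with positive probability. So all these arrivals are good too. By induction, on the wide outcome all arrivals in $J=(a-T-\sigma,\,a]$ are almost surely good.

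Every node that first woke before $a$ captures an arrival in $J$, because $a$ is an arrival and no blind time exceeds $T+\sigma$. Let $\pi>0$ be the smallest conditional probability of reaching $I_0$ from the finitely many arrivals in $J$. Given $\Phi$, the nodes are independent. The law of the exploration, shifted by $t$, does not depend on $t$. Hence
$$\limsup_{t\to\infty}q(t,L)\le v_\infty(L)+\mathbb E[(1-\pi)^N;\ \text{wide}].$$
The last term tends to zero as $N\to\infty$. Letting $N\to\infty$ and then $M\to\infty$ in (2), and using part (a), proves (b).

*Part (c).* For $\sigma=0$, we have $U(x)=1+x$ on $x\ge0$. This gives the stated value, which is $\mathbb E[X^2]/(2\mathbb E[X])$ for $X=T+E$.

For $\sigma>0$, the function $-\log(1-r^2)/r$ increases from $0$ to $\infty$ on $(0,1)$ and is at least $r$. So $\rho$ is unique and $\rho\le\sigma$. Take $r=\rho$ in (5), so that $\beta=1$. With $\varepsilon=0$, we have $\mathcal Kg\le g$, and comparison gives $v_\infty\le e^{-\rho L}$. With $\varepsilon=e^{-\rho(T+\sigma)}$, we have $\mathcal Kg\ge g$, and comparison gives $v_\infty\ge g$. Integrating the first bound over $[0,\infty)$ and the second over $[0,T+\sigma]$ gives (7). ∎

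For long sleeps, the proof shows that $v_\infty(L)\to e^{-\rho L}$. In age, an unlimited population then behaves like one always-listening node on a stream of rate $\rho$. In the original units, this rate is about $\lambda^2\sigma$ when $\lambda\sigma$ is small.

### B. Unbounded Computation Times

When $P$ is unbounded, rare long computations separate the nodes, but only slowly.

**Theorem 2.** *Consider the timer rule.*

*(a) If $\mathbb E[e^{P/s}]\le2$ for some $s>0$, then for every $N$,*
$$\mathcal A\ge\frac14\min\Big\{T_o,\ \frac1{3s\log(e+N/(ms))}\Big\}.$$

*(b) Let $P=s\xi$, where $-\log\Pr[\xi>u]\sim u^\alpha$ as $u\to\infty$ for some $\alpha>0$. Fix $T_o$, and let $s\to0$ and $N\to\infty$ with $s(\log N)^{1/\alpha}\to R\in(0,\infty)$. Then*
$$\tfrac19\big(1+\min\{T_o,1/R\}\big)\le\liminf\mathcal A\le\limsup\mathcal A\le C_\alpha\big(1+\min\{T_o,1/R\}\big),$$
*where $C_\alpha$ depends only on $\alpha$.*

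Gamma computation times of any shape have $\alpha=1$. In the regime of part (b), while the age is well above one mean inter-arrival time and well below $T_o$, it is of order $1/(s\log N)$.

*Proof of the lower bounds.* Take $T=T_o$ and any $\sigma\ge0$. We have $e'=\lceil e+T_o+P\rceil$, and $\lceil x\rceil$ has conditional mean $x+1$ for $x>e$. So a displacement has mean $\mathbb E[(P-\sigma)_+]$, and
$$\kappa\le\frac Nm\,\mathbb E[(P-\sigma)_+].\tag{8}$$

In (a), the inequality $x_+\le e^{x-1}$ gives $\mathbb E[(P-\sigma)_+]\le se^{-\sigma/s}$. With $\sigma=s\log(e+N/(ms))$, we get $\kappa\le s^2\le\sigma^2$, and Lemma 3 applies.

In (b), the right side of (8) tends to zero for every $\sigma>R$. Lemma 3 gives $\liminf\mathcal A\ge\frac18\min\{T_o,1/R\}$. Combining this with $\mathcal A\ge1$ gives the stated bound. ∎

*Proof of the upper bound in (b).* Write $T=T_o$. A single node already gives $\limsup\mathcal A\le T+1$. It therefore suffices to prove $\limsup\mathcal A\le C_\alpha/R'$, where $R'=\min(R,1)$.

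*1) Moves and costs.* For an arrival $e$ and $y\ge0$, a *move* of cost $y^\alpha$ goes from $e$ to the first arrival strictly after $e+T+y$. Given $\Phi$, a node makes this move whenever $P$ falls in a fixed small interval to the right of $y$, with the endpoint included if $y=0$. The probability of this is $\exp(-(y^\alpha+o(1))s^{-\alpha})$.

Since $N=\exp((R^\alpha+o(1))s^{-\alpha})$, any fixed finite chain of moves with total cost below $R^\alpha$ has a probability $\pi_s$ with $N\pi_s\to\infty$. We spend this budget in installments
$$y_j=R'(2j^2)^{-1/\alpha},\qquad w_j=1/y_j\ge1,\qquad c_j=\sum_{i\le j}y_i^\alpha.$$
Note that $c_\infty<R^\alpha$.

*2) The exploration.* Let $I=(t-L,t]$. We keep three arrivals $a'\le a\le b$, starting from $a'=a=\lfloor t-L\rfloor$ and $b=\lfloor t\rfloor$. Put $B=b-a$ and $W=a-a'$. The exploration runs in phases $j=1,2,\dots$. One step of phase $j$ makes the simultaneous updates
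$$b\leftarrow\lfloor b-T\rfloor,\qquad a\leftarrow\lfloor a-T\rfloor,\qquad a'\leftarrow\begin{cases}\lfloor a'-T\rfloor,&W>0,\\ \lfloor a-T-y_j\rfloor,&W=0.\end{cases}$$
When $W\ge w_j$, phase $j$ ends and we set $a\leftarrow a'$, which adds $W$ to $B$. The exploration *fails* if $B=0$ at some time. It *succeeds* if $B+W\ge T$ occurs earlier.

Until failure, the following holds during phase $j$. Every arrival in $(a,b]$ leads to $I$ at cost at most $c_{j-1}$, and every arrival in $(a',a]$ leads to $I$ at cost at most $c_j$. Zero-cost moves preserve this property. The only other case is a step with $W=0$. There, an arrival $e\in(a-T-y_j,\,a-T)$ moves with $y=a-T-e<y_j$ to the first arrival after $a$, which lies in $(a,b]$.

On success, one more zero-cost move shows that every arrival in $J=(a'-T,\,a']$ leads to $I$ at cost at most $c_\infty$. A node that first woke before $a'$ captures nothing in $J$ with conditional probability at most
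$$\sum_{e\in\Phi,\ e<a'-T}\Pr[P>a'-T-e].$$
This sum tends to zero as $s\to0$ for almost every $\Phi$. The set $J$ contains finitely many arrivals, and the nodes are independent given $\Phi$. By step 1, on success the conditional probability of no capture in $I$ tends to zero. These bounds depend on $t$ only through a shift of $\Phi$. By (2), it remains to prove
$$\int_0^\infty\Pr[\text{failure}]\,dL\le C_\alpha/R'.\tag{9}$$

While $B+W<T$, each step looks only at unexplored arrivals. So $(B,W)$ and the phase number form a Markov chain whose law does not involve $T$. We continue this chain forever, with an independent Poisson process at each step, and bound the probability that $B$ ever vanishes. This suffices, because $w_j\to\infty$ forces $B+W$ to reach $T$. In one step, $B$ becomes a copy of $Z(B)$. Likewise, $W$ becomes a copy of $Z(W)$ if $W>0$, and of $Z(y_j)$ if $W=0$. We do not need these two copies to be independent.

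*3) One phase.* Write $w=w_j$, and let $\zeta$ be the number of steps in the phase. Consider
$$\varphi(W)=W^2+2wW+\mathbf 1\{W=0\}.$$
By (3) and (4), its expected increase in one step is $2-e^{-W}\ge1$ if $W>0$, and at least $2$ if $W=0$. By the memoryless property of $E_2$, the final value of $W$ has the law of $w+E$. So its expected $\varphi$-value is $3w^2+4w+2\le9w^2$. Optional stopping shows that the expected remaining number of steps is at most $9w^2$ from every state.

We now apply Khas'minskii's argument. The number of tuples $0\le k_1\le\dots\le k_n<\zeta$ is $\binom{\zeta+n-1}{n}$. By successive conditioning, its mean is at most $(9w^2)^n$. Multiplying by $u^n$ and summing gives
$$\mathbb E[(1-u)^{-\zeta}]\le(1-9w^2u)^{-1},\qquad0\le u<1/(9w^2).$$

Let $0<\theta\le1/(72w)$. By (3), $e^{-2\theta B_k}(1-4\theta^2)^k$ is a supermartingale within the phase. Let $B_\zeta$ be the value of $B$ just before $W$ is added. The Cauchy-Schwarz inequality gives
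$$\mathbb E\big[e^{-\theta(B_\zeta-B_0)}\big]\le(1-36\theta^2w^2)^{-1/2}\le e^{36\theta^2w^2}\le e^{\theta w/2}.\tag{10}$$
Adding $W\ge w$ then contributes a factor of at most $e^{-\theta w}$.

*4) All phases.* If $B$ vanishes during phase $j$, it is still zero at the end of that phase. Take $\theta=1/(72w_j)$, which is admissible in (10) for all phases $i\le j$. The initial value $Z(L)$ of $B$ satisfies $\mathbb E[e^{-\theta Z(L)}]\le2e^{-\theta L}$. Therefore
$$\Pr[B\text{ vanishes in phase }j]\le2\exp\Big(-\theta L-\frac\theta2\sum_{i<j}w_i+\frac\theta2w_j\Big).$$
We have $\sum_{i\le j}w_i/w_j=\sum_{i\le j}(i/j)^{2/\alpha}\ge\alpha j/(\alpha+2)$. Integrating over $L$ and summing over $j$ gives
$$\int_0^\infty\Pr[\text{failure}]\,dL\le\frac{144}{R'}\sum_{j\ge1}(2j^2)^{1/\alpha}\exp\Big(\frac1{72}-\frac{\alpha j}{144(\alpha+2)}\Big).$$
The series converges, which proves (9). ∎

## V. Individual versus Collective Freshness

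We now allow any causal policy that meets the budget (1) at every node. Let $T=m-1$. We assume that $m\ge3$ and that $P\le T-1$ almost surely. For bounded $P$, this holds once $C_{avg}$ is small enough.

The *threshold rule* wakes a node exactly $T$ after each of its captures. It meets (1) and gives the node the age
$$\mathcal A^\star=\frac{m^2+1}{2m}.$$
We verify below that this is optimal for one node, in line with the waiting rules of [3], [4]. Define the *total regret* of a policy as $\sum_i(\mathcal A_i-\mathcal A^\star)$. Let $\mathcal A^{opt}(N,V)$ be the infimum of $\mathcal A$ over the policies with total regret at most $V$.

**Theorem 3.** *Under these assumptions, every policy has $\mathcal A_i\ge\mathcal A^\star$ for all $i$. If equality holds for all $i$, then $\mathcal A=\mathcal A^\star$. For all $N\ge1$ and $V\ge0$,*
$$\frac{\Gamma}{16}\le\mathcal A^{opt}(N,V)\le36\,\Gamma,\qquad\Gamma=\max\Big\{1,\ \frac mN,\ \min\{m,V^{-1/3}\}\Big\}.$$
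*The upper bound is achieved without communication between the nodes and without a common time origin.*

The case of zero regret includes every learning algorithm that attains the single-node optimum in the long run. For $K$ larger than an absolute constant and at most a small constant multiple of $\min\{N,m\}$, reducing the age by a factor of order $K$ costs total regret of order $(K/m)^3$.

### A. Lower Bound

Put $\eta=(m^2-1)/2$, and define
$$\psi(x)=\begin{cases}mx-x^2/2,&x\le T,\\ \eta+x-T,&x>T.\end{cases}$$
This function is continuously differentiable, with $\psi(0)=0$ and $\psi(T)=\eta$. It also satisfies $|\psi(x)-\eta|\ge|x-T|$. For $\ell\in\{0,1\}$, substitution gives
$$x+\eta\ell+\psi'(x)-\ell\psi(x)-m=(\eta-\psi(x))\big(\ell-\mathbf 1\{x>T\}\big).\tag{11}$$
The right side is zero if $\ell$ agrees with the threshold rule, and at least $|x-T|$ otherwise.

Suppose $\mathcal A_i<\infty$. Node $i$ captures at rate $\ell_i$, so
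$$\mathbb E[\psi(A_i(H))]=\mathbb E\int_0^H\big(\psi'(A_i)-\ell_i\psi(A_i)\big)\,dt.$$
The left side is $O(\sqrt H)$, because $A_i(H)^2\le2\int_0^HA_i$. Integrating (11) and using (1), we obtain
$$\limsup_{H\to\infty}\frac1H\,\mathbb E\int_0^H|A_i-T|\,\mathbf 1\big\{\ell_i\ne\mathbf 1\{A_i>T\}\big\}\,dt\le\mathcal A_i+\frac\eta m-m=\mathcal A_i-\mathcal A^\star.\tag{12}$$
In particular, $\mathcal A_i\ge\mathcal A^\star$.

We next bound $\kappa$ for the window $[T-\sigma,T+\sigma]$, where $0<\sigma\le1$. A displacement is either late or early.

- *Late displacement.* The quantity $(e'-\lceil e+T+\sigma\rceil)_+$ is the sum of the gaps that follow the jobs missed by the node at own ages $x\ge T+\sigma$. Jobs are missed at rate $1-\ell_i$. Each following gap has conditional mean $1\le(x-T)/\sigma$.
- *Early displacement.* This arises from a capture at own age $x<T-\sigma$. Captures occur at rate $\ell_i$. The displacement has conditional mean $T-\sigma-x+1\le(T-x)/\sigma$.

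In both cases the node disagrees with the threshold rule. Summing (12) over the nodes gives
$$\kappa\le V/\sigma.\tag{13}$$

If $V=0$, then Lemma 2 and comparison give $\mathcal A\ge\mathcal A_\infty(T-\sigma,2\sigma)$ for every $\sigma\in(0,1]$. By (6), this tends to $\mathcal A_\infty(T,0)=\mathcal A^\star$ as $\sigma\to0$. Since $\mathcal A\le\mathcal A_1=\mathcal A^\star$, equality follows.

If $0<V\le1$, take $\sigma=V^{1/3}$. Lemma 3 and (13) give
$$\mathcal A\ge\frac14\min\Big\{m-2,\ \frac1{4V^{1/3}}\Big\}\ge\frac1{16}\min\{m,V^{-1/3}\}.$$
For $V>1$, the same bound follows from $\mathcal A\ge1$.

Finally, the total capture rate is at most $N/m$. So $v(L)\ge1-NL/m$, and hence $\mathcal A\ge m/(2N)$. Together, these bounds give $\mathcal A\ge\Gamma/16$.

### B. Upper Bound

Let $K$ be the integer part of $\min\{N,\,m,\,2mV^{1/3}\}$. If $K=0$, then $\Gamma\ge m\ge\mathcal A^\star$, and all nodes use the threshold rule.

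Otherwise, put $\gamma=K/(2m)\le1/2$. We let $K$ nodes *steer*, and the others use the threshold rule. A steering node draws a private phase $\phi$, uniform on $[0,m)$, and aims at the grid $\phi+nm$. Let $e_0<e_1<\cdots$ be its captures, and let $x_n=e_n-\phi-nm$. After capture $n$, the node is blind for time $T-\gamma$ if $x_n>0$, and for time $T+\gamma$ otherwise. Thus
$$x_{n+1}=x_n\mp\gamma+E_{n+1}-1.$$

For either choice of sign,
$$\pm x_{n+1}\le\max\{\pm x_n,2\gamma\}-\gamma\pm(E_{n+1}-1).$$
For $\gamma\le1/2$, we have $\mathbb E\exp\big(\gamma[\pm(E-1)-\gamma]\big)\le1$. Iterating the recursion and applying the maximal inequality for nonnegative supermartingales gives, uniformly in $\phi$,
$$\limsup_{n\to\infty}\Pr\big[|x_n|\ge u\mid\phi\big]\le2e^{-\gamma(u-2\gamma)}.\tag{14}$$

In particular, $e_n/n\to m$ in probability. Cycles have length at least $T-\gamma$, so the expected capture rate also converges to $1/m$, and (1) holds.

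A cycle length $D$ satisfies $\mathbb E[(D-m)^2\mid\text{past}]=1+\gamma^2$. Summing $D^2=2mD-m^2+(D-m)^2$ over the cycles gives $\mathcal A_i=(m^2+1+\gamma^2)/(2m)$. The total regret is therefore
$$\frac{K\gamma^2}{2m}=\frac{K^3}{8m^3}\le V.$$

Now consider an interval of length $L$. With probability $(1-L/(3m))_+^K$, its middle third contains no point of any of the $K$ grids. Otherwise, select such a point using the phases alone. If the interval contains no capture, the corresponding error satisfies $|x_n|\ge L/3$. By (14),
$$\limsup_{t\to\infty}q(t,L)\le\Big(1-\frac L{3m}\Big)_+^K+\min\big\{1,\,2e^{-\gamma(L/3-2\gamma)}\big\}.$$
The truncation argument in (2) applies, since cycles are dominated by $T+\gamma+E$. Integrating over $L$ gives
$$\mathcal A\le\frac{3m}{K+1}+6\gamma+\frac6\gamma\le\frac{18m}K.$$
We have $K\ge\frac12\min\{N,m,2mV^{1/3}\}$ and $V^{-1/3}\le2m$. So the last expression is at most $36\Gamma$. This completes the proof of Theorem 3. ∎

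## VI. Numerical Results

We evaluate Theorem 1 for one job per second, $T_o=100$ s, and computation times uniform on $[0,\sigma]$. The entries come from (7) and the single-node formula $\mathbb E[X^2]/(2m)$. They are not simulation results.

| Spread $\sigma$ | Capture age of one node | Capture age for any $N$ is at least | Gain from redundancy is at most |
|---|---|---|---|
| 0 | 50.5 s | 50.5 s | 1 |
| 1 ms | 50.5 s | 49.1 s | 1.03 |
| 10 ms | 50.5 s | 41.8 s | 1.21 |
| 100 ms | 50.5 s | 10.04 s | 5.04 |
| 1 s | 50.8 s | 1.39 s | 36.3 |

With a spread of 10 ms, no number of nodes improves the long-run capture age by more than a factor of 1.21. By Lemma 1, no choice of transmitter or packet deadline brings the AoI below 41.8 s in that case. The floor approaches one mean inter-arrival time only when the spread becomes comparable to that time.

Variability of the computation time, which raises the AoI in the numerical study of [1], is thus what makes redundancy useful under the timer rule. Theorem 3 shows that it can be replaced by small deliberate corrections toward a private clock. With $N\le m$ steering nodes, the capture age is at most $18m/N$, while each node's own age exceeds its optimum by only $N^2/(8m^3)$.
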